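# Long Steps for Direction–Magnitude Decomposition: Fourth-Root Condition Number Dependence and Superlinear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overparameterized direction–magnitude decomposition (DMD) factorizes an $m\times m$ positive semidefinite matrix of rank $r_A$ and condition number $\kappa$ by Riemannian gradient descent on an $m\times r$ orthonormal factor. Wei, Zhang, Li and He proved that it reaches error $\varepsilon$ at a linear rate, with an iteration count quadratic in $\kappa$ and polynomial in $m$. We keep their update and random initialization and change only the scalar stepsizes, which are fixed before the run. For $r_A\le m/4$ and $r_A\le r\le m-r_A$, the count becomes $\mathcal O\big((\kappa r/m)^{1/4}\log\log(m\kappa)+\log\log(m\kappa/\varepsilon)\big)$. This improves on the $\sqrt\kappa\log(1/\varepsilon)$ rate of Chebyshev and momentum acceleration in both $\kappa$ and $\varepsilon$. We also prove that the order $\log\log(1/\varepsilon)$ is optimal among schedules fixed in advance. All results are in exact arithmetic.

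**Keywords.** low-rank matrix factorization, Riemannian optimization, stepsize schedules, superlinear convergence

## 1. Introduction

Low-rank models are usually fitted with a working rank $r$ above the unknown true rank $r_A$. In the Burer–Monteiro formulation, the extra columns can make gradient descent sublinear [3]. Wei, Zhang, Li and He [1] avoid this slowdown by separating a direction variable from a magnitude variable. Given a positive semidefinite $A\in\mathbb R^{m\times m}$, they solve

$$\min_{X\in\mathsf{St}(m,r),\ \Theta=\Theta^\top} f(X,\Theta):=\tfrac14\|X\Theta X^\top-A\|_{\mathsf F}^2. \tag{1}$$

Their main theorem treats overparameterized DMD with a random start and a small constant stepsize. With high probability, it reaches $f\le\varepsilon$ within

$$\mathcal O\Big(\frac{m^2r^2r_A^2\kappa^2}{(r-r_A)^4}+\frac{mrr_A\kappa^2}{(r-r_A)^2}\log\frac1\varepsilon\Big) \tag{2}$$

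iterations.

We ask how fast the same update can be when its stepsize varies. Near a solution, steps of moderate length apply a polynomial in $A$ to the error. This suggests that the Chebyshev rate $\sqrt\kappa\log(1/\varepsilon)$ is the limit. Very long steps behave differently, because the retraction turns them into rotations by almost a right angle. They act on the singular values of the error like the rational maps $x\mapsto x\pm d/x$, and we use these maps to go below the Chebyshev rate. Table 1 places the result among earlier bounds.

**Table 1.** Iteration complexities at a fixed failure probability. The last row assumes $r_A\le m/4$ and $r_A\le r\le m-r_A$. The bound of [4] is proved for matrix sensing, and that of [8] for eigenspace computation.

| Algorithm | Additional ingredient | Iteration complexity |
|---|---|---|
| Overparameterized DMD [1] | none | (2) |
| Accelerated Riemannian GD [8] | momentum, local start | $\mathcal O(\sqrt\kappa\log\frac1\varepsilon)$ |
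| ScaledGD($\lambda$) [4] | preconditioner | $\mathcal O(\log\kappa\log(m\kappa)+\log\frac1\varepsilon)$ |
| ScaledGD [5] | preconditioner, Nyström start | $\mathcal O(\kappa^3\sqrt r\log\kappa+\log\log\frac1\varepsilon)$ |
| **DMD, Theorem 2** | scalar stepsize schedule | $\mathcal O\big((\frac{\kappa r}{m})^{1/4}\log\log(m\kappa)+\log\log\frac{m\kappa}{\varepsilon}\big)$ |

The paper makes three contributions.

- **Condition number.** The exponent of $\kappa$ drops from $2$ to $1/4$, with no separation assumption on the spectrum.
- **Dimension.** The powers of $m$ in (2) disappear. When $\kappa\le m/r$, the entire run has doubly logarithmic length.
- **Accuracy.** The multiplicative factor $\log(1/\varepsilon)$ becomes an additive $\log\log(1/\varepsilon)$, and a lower bound shows that this order is optimal.

**Notational conventions.** $\mathsf{St}(m,r)$ is the set of $m\times r$ matrices with orthonormal columns. We write $\|\cdot\|$ for the spectral norm and $\preceq$ for the Loewner order. A scalar in a matrix expression stands for that multiple of the identity. Constants in $\mathcal O(\cdot)$ are absolute once the displayed parameters are given.

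## 2. Related work

**Low-rank matrix factorization.** The closest work is [1], which improves the $\kappa^4$ bound of [2]. Preconditioning gives polylogarithmic dependence on $\kappa$ with a linear rate [4]. Li et al. [5] obtain a quadratic rate by combining a preconditioner with a start inside the range of $A$. Our iteration uses neither. Problem (1) can also be solved directly, since $AX_0$ almost surely spans the range of $A$ [6]. As in [1], our subject is the behavior of the gradient iteration.

**Riemannian methods for eigenspaces.** Alimisis and Vandereycken [7] prove linear convergence of steepest descent on the Grassmann manifold, and [8] accelerates it with momentum. Lu, Diakonikolas and Wang [9] study unstable stepsizes on the sphere, including the infinite step that goes back to Akaike [10]. Their iterates oscillate, and eigenvectors are extracted from consecutive iterates at a linear rate.

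**Stepsize schedules.** Chebyshev stepsizes are due to Young [11]. We use the recursive ordering of Lebedev and Finogenov [12], in the reversed form whose contractivity was noted in [13]. Silver stepsizes accelerate convex problems [14], also on manifolds [15], and a spiked schedule speeds up Muon on matrix factorization [16]. Our use of $x\mapsto x+ab/x$ to compress an interval $[a,b]$ is borrowed from the scaled Newton iteration for the polar decomposition [17, 18].

## 3. DMD with a stepsize schedule

### 3.1. The iteration

Write $A=U\Sigma U^\top$ with $U\in\mathsf{St}(m,r_A)$ and $1/\kappa\preceq\Sigma\preceq1$. Draw $X_0$ uniformly from $\mathsf{St}(m,r)$ and iterate

$$G_t=-(I-X_tX_t^\top)AX_t,\quad X_{t+1}=(X_t-\eta_tG_t)(I+\eta_t^2G_t^\top G_t)^{-1/2},\quad \Theta_t=X_t^\top AX_t. \tag{3}$$

This is Algorithm 1 of [1] with magnitude stepsize $\mu=2$, as in its main theorem, except that $\eta_t>0$ may depend on $t$. We call $d_t=1/\eta_t$ the *node* of the step. A schedule is *predetermined* if it is independent of $X_0$. It may be random.

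### 3.2. Exact dynamics

To an iterate $X$ we attach the $r_A\times r_A$ matrices

$$M=U^\top XX^\top U,\qquad S=I-M,\qquad P=\Sigma^{1/2}M\Sigma^{1/2},\qquad E=\Sigma-P.$$

Thus $P$ is the captured part of $\Sigma$ and $E$ is the missing part. If $M\succ0$, a *tangent matrix* is any square $K$ with $K^\top K=M^{-1}-I$. For $\Theta=X^\top AX$,

$$4f=\mathsf{Tr}(\Sigma^2-P^2)=\mathsf{Tr}\big(E(\Sigma+P)\big)\le2r_A\|E\|,\qquad \|E\|\le\|K\Sigma K^\top\|. \tag{4}$$

The last inequality follows from $S\preceq K^\top K$.

**Lemma 1.** *Suppose $P\succ0$, and take one step with node $d$. Then*

$$P_+=(d+E)(d^2P^{-1}+E)^{-1}(d+E)\succ0. \tag{5}$$

*If also $E\succ0$, then*

$$E_+=(d-P)(d^2E^{-1}+P)^{-1}(d-P). \tag{6}$$

*In either case, put $H=(d\Sigma^{-1}+S)^{-1}$ and $F=K\Sigma K^\top(I+KK^\top)^{-1}$. A tangent matrix of the new iterate is*

$$K_+=K(I-H)=K-(d+F)^{-1}K\Sigma. \tag{7}$$

As $d\to0$, formulas (5) and (6) exchange $P$ and $E$.

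## 4. Benefits of long steps

For $\delta\in(0,1)$, set

$$s=\max\{r,m-r\}-r_A+1,\qquad \omega=\frac{\mathrm e\sqrt m\,\big(2\sqrt r+\sqrt{2\log(5/\delta)}\big)}{s}\Big(\frac5\delta\Big)^{1/s},\qquad \Lambda=\log\log\frac{8m\kappa}{\delta}.$$

**Theorem 2.** *Let $1\le r_A\le r\le m-r_A$. There is a predetermined schedule, depending only on $m,r,r_A,\kappa,\delta$, with the following property. For every $A$ as in Section 3.1, with probability at least $1-\delta$, iteration (3) satisfies $f(X_{t_\varepsilon},\Theta_{t_\varepsilon})\le\varepsilon$ for all $\varepsilon\in(0,1)$, at deterministic times*

$$t_\varepsilon=\mathcal O\Big(\omega^4+(1+\omega)^2(\omega^2\kappa)^{1/4}\Lambda+\log\log\frac{8m\kappa}{\delta\varepsilon}\Big). \tag{8}$$

*In particular, if $r_A\le m/4$ and $\delta\ge \mathrm e^{-m}$, then*

$$t_\varepsilon=\mathcal O\bigg(\Big(\frac{\kappa\,(r+\log(1/\delta))}{m}\Big)^{1/4}\Lambda+\log\log\frac{8m\kappa}{\delta\varepsilon}\bigg). \tag{9}$$

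**Proof sketch.** Consider the case $\omega=\mathcal O(1)$. A random subspace of small dimension is nearly orthogonal to $U$, so one long step rotates it close to $U$ and gives $\|K\|\le\omega$. Chebyshev-type steps then reduce $\|E\|$ to a level $\tau$ in about $\omega/\sqrt\tau$ iterations. From there, each short round of long steps lowers a bound on $\|E\|^{1/2}$ by about $\kappa^{-1/2}$. After about $\sqrt{\tau\kappa}$ rounds we have $\|E\|\ll1/\kappa$. The choice $\tau=\omega/\sqrt\kappa$ balances the two costs. Finally, pairs of long steps equalize the eigenvalues of $E$ and cancel their common value, which gives convergence of order $3/2$. The complete proof is in Appendix A.

**Remark 3 (Discussion of Theorem 2).**

*(i) Comparison with (2).* For fixed $\delta$ and $r>r_A$, we have $\omega=\mathcal O(\sqrt{mr}/(r-r_A))$. So even the general bound (8) never exceeds (2) by more than a factor of order $\log\log m$. The theorem also covers $r=r_A$.

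*(ii) Unknown rank.* If $r\le m/4$, one may replace $r_A$ by $r$ in the definition of $s$. This only increases $\omega$ and preserves (9). The schedule then needs no knowledge of $r_A$.

*(iii) Remaining ranks.* If $r>m-r_A$, then $E$ is singular and the theorem does not apply. For every $r\ge r_A$, however, Lemma 11 and the bound on $\|K_0\|$ in (10) show that $\eta=1$ needs only $\mathcal O(\kappa\log\frac{m}{\delta\varepsilon})$ iterations.

*(iv) Limitations.* The constants are large, and some stepsizes are exponentially large in the length of the Chebyshev phase. We claim no numerical stability. The loss is not monotone, and the guarantee holds at the times $t_\varepsilon$. When $\kappa\gg m/r$, the preconditioned method of [4] retains a better dependence on $\kappa$.

## 5. The four phases of the schedule

We say that an iterate is in *state* $(a,b,p)$, for $a,b,p>0$, if $a^2\preceq E\preceq b^2$ and $P\succeq p$. Put $d_*=\delta^4/(2\cdot140^2m^2\kappa)$.

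**Lemma 4 (Rotation).** *Let $r_A\le r\le m-r_A$. Take one step with node $d_*$ if $r\le m/2$, and no step otherwise. With probability at least $1-4\delta/5$, the resulting iterate has $M\succ0$, $\|K\|\le\omega$ and $E\succeq d_*/3$.*

**Lemma 5 (Filter).** *Given $\omega,\tau>0$, there are $c_1,\dots,c_N\in(0,1]$ and $\xi\in[\omega^2/N^3,1]$, with*

$$N=\mathcal O\big(1+\omega^4+\omega(1+\omega^2)\tau^{-1/2}\big),$$

*such that the following holds. If $\|K\|\le\omega$, then any $N$ steps with nodes $d_t\in[c_t,c_t+\xi]$ lead to $\|K\|^2\le2\omega^2$ and $\|E\|\le\tau$.*

A long step can overshoot along directions where $E$ is very small. The next lemma raises the lower bound on $E$ without raising the upper bound.

**Lemma 6 (Lift).** *Let $0<c\le b$ and $500c^2\le p$. Let $n\ge0$ be the least integer with $c\,2^{-2^n}\le a$. There are $2n+14$ nodes, depending only on $c$ and $n$, that take every iterate in state $(a,b,p)$ to state $(c/1.05,\ b,\ p-8c^2)$.*

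**Lemma 7 (Fold).** *Consider state $(a,b,p')$ with $p\le p'\le2p$, $b\ge150\sqrt p$ and $ab\ge2p$. Take two steps with nodes $d\in[p,2p]$ and $d'\in[\frac34b\sqrt p,\,b\sqrt p]$, neither of which is an eigenvalue of the current $P$. Afterwards $E\preceq(b-\sqrt p/2)^2$ and $P\succeq p'$.*

**Lemma 8 (Contraction).** *Let $b^2=1/(800\kappa)$ and $(b/1.05)^2\preceq E\preceq b^2$. There is an infinite list of nodes, depending only on $\kappa$, such that $\|E\|\le4^{-(3/2)^i}$ after $2i$ steps, for every $i\ge0$.*

To assemble the schedule, set

$$\tau=\frac{\omega}{\sqrt\kappa},\qquad p=\frac{10^{-8}}{\kappa(1+\omega^2)},\qquad R=\max\big\{300,\lceil2\sqrt{\tau/p}\rceil\big\},\qquad b_i=\frac{i\sqrt p}{2}.$$

**Algorithm 1 (Long-step schedule for DMD).**

1. Apply the rotation of Lemma 4.
2. Apply the filter of Lemma 5.
3. For $i=R,R-1,\dots,301$, lift with $c=3p/b_i$ and then fold with $b=b_i$.
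4. Lift with $c=(800\kappa)^{-1/2}$, and then use the nodes of Lemma 8.

Each node of the filter and of the folds is drawn independently and uniformly from its allowed interval. The value of $a$ used in each lift is deterministic and is given in Appendix A.2.

## 6. Optimality of the dependence on the accuracy

The term $\log\log(1/\varepsilon)$ is necessary already for rank one.

**Theorem 9.** *Let $A=uu^\top$ with $\|u\|=1$, and let $1\le r<m$. For every predetermined schedule, every $T\ge0$ and every $\varepsilon>0$,*

$$\mathbb P\big(f(X_T,\Theta_T)\le\varepsilon\big)\le30m\,(2\pi\sqrt\varepsilon)^{3^{-T}}.$$

*Hence, for $2\pi\sqrt\varepsilon<1$, success with probability $1/2$ requires $T\ge\log_3\log\frac1{2\pi\sqrt\varepsilon}-\log_3\log(60m)$.*

**Proof sketch.** The iteration reduces to a map of one angle. For every stepsize, the preimage of a set of length $x$ has length at most $6x^{1/3}$. We apply this estimate $T$ times.

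## 7. Conclusion

Scalar stepsizes alone make DMD converge superlinearly from a random start, with fourth-root dependence on $\kappa r/m$. The dependence on the accuracy is optimal for predetermined schedules. We do not know whether the exponent $1/4$ is optimal, or whether a numerically stable schedule attains it.

# Appendix

## A. Deferred proofs

### A.1. Proof of Lemma 1

Let $\eta=1/d$ and $B=\Sigma^{1/2}U^\top X$, so that $P=BB^\top$ and $AX=U\Sigma^{1/2}B$. Then $\Sigma^{1/2}U^\top(X-\eta G)=(I+\eta E)B$ and $G^\top G=B^\top EB$. Formula (5) follows from

$$B(I+\eta^2B^\top EB)^{-1}B^\top=(I+\eta^2PE)^{-1}P=(P^{-1}+\eta^2E)^{-1}.$$

Let $X_\perp$ be an orthonormal basis of the complement of $X$, and put $C=\Sigma^{1/2}U^\top X_\perp$, so that $E=CC^\top$. The columns of $Y=X_\perp-\eta XX^\top AX_\perp$ are orthogonal to those of $X-\eta G$. Moreover, $Y^\top Y=I+\eta^2C^\top PC$ and $\Sigma^{1/2}U^\top Y=(I-\eta P)C$. Since $I-X_+X_+^\top=Y(Y^\top Y)^{-1}Y^\top$, the same computation gives (6).

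Put $D=d\Sigma^{-1}$ and $T=M^{-1}-I$. Inverting (5) gives $M_+^{-1}=H(DM^{-1}D+S)H$. Since $TM=MT=S$,

$$DM^{-1}D+S=(D+S)^2+(D-M)T(D-M).$$

As $(D-M)H=I-H$, we obtain $M_+^{-1}-I=(I-H)T(I-H)$. So $K(I-H)$ is a tangent matrix.

Finally, $S=K^\top(I+KK^\top)^{-1}K$ gives $K\Sigma H^{-1}=(d+F)K$. The eigenvalues of $F$ are nonnegative, so $KH=(d+F)^{-1}K\Sigma$. ∎

### A.2. Proof of Theorem 2

*The good event.* The schedule has at most $N+2R$ random nodes. Each is independent of the current $P$ and uniform on an interval of length at least $\min\{\xi,p\}$. Put

$$g=\frac{\delta\min\{\xi,p\}}{10m(N+2R)}.$$

With probability at least $1-\delta/5$, every random node is at distance at least $g$ from the spectrum of the current $P$. We work on the intersection of this event with that of Lemma 4.

All random nodes are at most $2$, because $b_R\sqrt p\le151p+\sqrt{\tau p}\le1$. By Lemma 10(d), each of them turns a bound $E\succeq w$ into $E\succeq wg^2/5$.

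*Phases 1 and 2.* Lemmas 4 and 5 give $E\preceq\tau\le b_R^2$ and $P\succeq\Sigma/(1+2\omega^2)\succeq2p$. The iterate is therefore in state $(a_R,b_R,p_R)$, where

$$a_R^2=\frac{d_*}3\Big(\frac{g^2}5\Big)^N,\qquad p_R=2p.$$

*Phase 3.* Suppose that round $i$ starts in state $(a_i,b_i,p_i)$. Its lift uses $c=3p/b_i=6\sqrt p/i$. Define

$$p_{i-1}=p_i-8c^2=p_i-288p/i^2,\qquad a_{i-1}=cg^2/6.$$

Since $\sum_{i>300}288/i^2<1$, every $p_i$ lies in $[p,2p]$. Also $c\le b_i$ and $500c^2\le p$. Lemma 6 thus gives state $(c/1.05,b_i,p_{i-1})$.

Now $cb_i/1.05\ge2p$, so Lemma 7 applies. Together with the lower bound for its two random nodes, it gives state $(a_{i-1},b_{i-1},p_{i-1})$.

*Phase 4.* Let $b^2=1/(800\kappa)$. We have $b_{300}^2=22500p\le b^2$ and $P=\Sigma-E\succeq799b^2$. Lemma 6 with $c=b$ and $a=a_{300}$ produces the hypothesis of Lemma 8. By (4), a further $\mathcal O(\log\log(8m/\varepsilon))$ steps give $f\le\varepsilon$.

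*Counting steps.* By the choice of $\tau$ and $p$,

$$N=\mathcal O\big(1+\omega^4+(1+\omega)^2(\omega^2\kappa)^{1/4}\big),\qquad R=\mathcal O\big(1+(1+\omega)(\omega^2\kappa)^{1/4}\big).$$

We have $m^{-1/2}\le\omega\le140m/\delta^2$. Hence $N$, $R$, $1/\xi$, $1/p$, $1/g$ and $1/d_*$ are all at most $(8m\kappa/\delta)^{\mathcal O(1)}$. The first lift therefore takes $\mathcal O(\log N+\Lambda)$ steps, and each later lift takes $\mathcal O(\Lambda)$. The total is $\mathcal O(N+R\Lambda+\log\log(8m/\varepsilon))$, which proves (8).

If $r_A\le m/4$ and $\delta\ge\mathrm e^{-m}$, then $s\ge m/4$ and $(5/\delta)^{1/s}=\mathcal O(1)$. So $\omega^2=\mathcal O((r+\log(1/\delta))/m)=\mathcal O(1)$, and (9) follows. ∎

### A.3. Proof of Lemma 4

By orthogonal invariance, we may fix $X_0$ as the first $r$ coordinate vectors and take $U=Z(Z^\top Z)^{-1/2}$ with $Z$ standard Gaussian. Split $Z$ into its first $r$ rows $Z_1$ and its remaining rows $Z_2$. Then $K_0^\top K_0$ is similar to $(Z_1^\top Z_1)^{-1}Z_2^\top Z_2$.

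Apply Lemma 14 to the largest and smallest singular values of both blocks, with failure probability $\delta/5$ each. Both largest singular values are at most $2\sqrt m+\sqrt{2\log(5/\delta)}\le10\sqrt m/\delta$. Both smallest ones are at least $\delta/(5\mathrm e\sqrt m)$. Hence

$$\|K_0\|\le\frac{\|Z_2\|}{\sigma_{\min}(Z_1)}\le\frac{136m}{\delta^2},\qquad \|K_0^{-1}\|\le\frac{\|Z_1\|}{\sigma_{\min}(Z_2)}\le\frac{136m}{\delta^2}. \tag{10}$$

The first bound does not use $r\le m-r_A$. Together they give $M_0,S_0\succeq(\delta^2/(140m))^2$, so $P_0,E_0\succeq2d_*$.

On the same event, the shorter block has norm at most $2\sqrt r+\sqrt{2\log(5/\delta)}$. The taller block has smallest singular value at least $s(\delta/5)^{1/s}/(\mathrm e\sqrt m)$. If $r>m/2$, this gives $\|K_0\|\le\omega$ and we are done.

If $r\le m/2$, it gives $\|K_0^{-1}\|\le\omega$. By Lemma 10(a), $E_1\preceq(P_0-d_*)^2P_0^{-1}\preceq P_0$, which means $M_1\succeq S_0$. Therefore $K_1^\top K_1\preceq S_0^{-1}-I=(K_0^\top K_0)^{-1}$. Lemma 10(b) with $w=p=2d_*$ gives $E_1\succeq2d_*/5$. ∎

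### A.4. Proof of Lemma 5

*Construction.* Let $\ell=\lceil3+10^{12}\omega^4\rceil$, and let $J\ge1$ be the least integer with $24\omega^2/(\ell4^J)\le\tau$. For $0\le j\le J$, put

$$\ell_j=\ell(J-j+1)^2,\qquad \rho_j=\frac{12\omega^2}{\ell_j4^j},\qquad \xi=\frac{\omega^2}{\ell_04^J}.$$

Stage $0$ consists of $\ell_0$ copies of the node $1$. Stage $j\ge1$ consists of $\ell_j$ copies of the cycle $\mathcal C_j$ defined before Lemma 13.

The total length satisfies $N\le\sum_j\ell_j2^j\le12\ell2^J=\mathcal O(\ell+\omega\sqrt{\ell/\tau})$. Since $\ell_0,2^J\le N$, we also have $\omega^2/N^3\le\xi\le1$.

*The decay profile.* Let $K_*$ be the tangent matrix after stage $0$, and put

$$V_j(\sigma)=\exp\Big(-\frac12\sum_{i=1}^j\ell_i\min\{1,4^{i-1}\sigma\}\Big).$$

We claim that

$$\|K_*\Sigma V_j(\Sigma)K_*^\top\|\le\rho_j\qquad(0\le j\le J). \tag{11}$$

Lemma 11 gives the case $j=0$ and also $\|K_*\|\le\omega$. For $j\ge1$, it suffices to show $\sigma V_j(\sigma)\le12/(\ell_j4^j)$ on $[0,1]$.

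- If $4^{j-1}\sigma\le1$, then $\sigma V_j\le\sigma\exp(-\ell_j4^{j-1}\sigma/2)\le8/(\mathrm e\ell_j4^j)$.
- Otherwise, let $i\le j$ be least with $4^{i-1}\sigma>1$, so that $\sigma\le4^{2-i}$. Since $\mathrm e^{-3/2}<1/4$, we have $V_j\le4^{i-j}\mathrm e^{-\ell_j/2}$. Hence $\sigma V_j\le32/(\mathrm e\ell_j4^j)$.

This proves (11).

*Induction over the steps.* We show that $\|K\Sigma K^\top\|\le60\rho_{j-1}$ before every step of stage $j\ge1$. Assume this for all earlier steps.

Put $\lambda_j=61\rho_{j-1}$. Then $\xi\le\rho_{j-1}$ and $4^j\lambda_j\le3000\omega^2/\ell_j\le1$. By Lemma 13(a), every $c\in\mathcal C_j$ satisfies $c\ge3\cdot4^{-j}\ge2\lambda_j$. So Lemma 12 applies to each earlier step after stage $0$, with $\lambda=\lambda_j$ for its stage $j$ and $\zeta=2^{-12}\zeta_c$.

By Lemma 13(a), the product of all the factors $1+4\lambda^2/\zeta$ is at most

$$\exp\Big(2^{15}\sum_{j\ge1}\ell_j(4^j\lambda_j)^2\Big)\le\exp\Big(2^{15}\cdot3000^2\cdot\frac{\pi^2}{6}\cdot\frac{\omega^4}{\ell}\Big)\le2.$$

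Apply Lemma 12 backwards from the current iterate to $K_*$. For every $v\ge0$ this gives

$$\|Kv(\Sigma)K^\top\|\le2\|K_*(v\Pi)(\Sigma)K_*^\top\|, \tag{12}$$

where $\Pi$ is the product of the polynomials $\pi_{c,2^{-12}}$ over the steps taken since stage $0$.

During stage $j$, Lemma 13(b,c) gives $\Pi\le30V_{j-1}$. Taking $v(\sigma)=\sigma$ in (12) and using (11) closes the induction.

At the end, $\Pi\le V_J\le1$. The choice $v=1$ gives $\|K\|^2\le2\omega^2$. The choice $v(\sigma)=\sigma$, with (4), gives $\|E\|\le2\rho_J\le\tau$. ∎

### A.5. Proof of Lemma 6

*One pair.* Suppose $a\le c\le b$ and $400c^2\le p$. We show that the nodes $d=ac$ and $2d$ take state $(a,b,p)$ to state

$$\big(\sqrt{0.98ac},\ b,\ p-c^2\big). \tag{13}$$

Note that $d\le c^2\le p/400$. Since $d\le ab$, the convex function $x+d/x$ attains its maximum on $[a,b]$ at $b$. Put $\beta=b+d/b\le2b$. After the first step, Lemma 10(a,b) gives

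$$3.99d\preceq P\preceq\beta^2,\qquad E\succeq\frac{(p-d)^2}{p+c^2}\ge p-2d-c^2\ge397d.$$

For the second step, $x-2d/x$ is nonnegative and increasing on the spectrum of $P^{1/2}$. The same lemma now gives

$$E\preceq(\beta-2d/\beta)^2\le b^2,\qquad E\succeq\frac{1.99^2\,d}{3.99+4/397}\ge0.98d,\qquad P\succeq p-c^2.$$

This proves (13).

*Iteration.* Start from $a_0=c\,2^{-2^n}\le a$. For $0\le i\le n+6$, apply (13) with $c_i=c\,2^{-(n-i)_+}$ in place of $c$, where $x_+=\max\{x,0\}$. Thus $a_{i+1}=\sqrt{0.98a_ic_i}$. The total loss in $p$ is $\sum_ic_i^2\le8c^2$, so the current lower bound on $P$ always exceeds $400c_i^2$.

The numbers $y_i=\log_2(c/a_i)$ satisfy

$$y_{i+1}=\tfrac12\big(y_i+(n-i)_+\big)+\vartheta,\qquad 0<\vartheta<0.015.$$

By induction $y_i\ge(n-i)_+$, so $a_i\le c_i$ as required. Also by induction, $y_i\le2^{n-i}+(n-i)+2.03$ for $i\le n$. Hence $y_n\le3.03$ and $y_{n+7}\le3/2^7+0.03<\log_21.05$. ∎

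### A.6. Proof of Lemma 7

Both nodes are at least $p'/2$. By Lemma 10(c), both steps preserve $P\succeq p'$. By (6), they also preserve $E\succ0$.

Since $d\le ab$, Lemma 10(a) shows that after the first step the spectrum of $P^{1/2}$ lies in $[\sqrt p,\beta]$, where $\beta=b+2p/b\le b+\sqrt p/75$. On this interval the increasing function $x-d'/x$ satisfies

$$\sqrt p-b\ \le\ x-\frac{d'}x\ \le\ b+\frac{\sqrt p}{75}-\frac{3b\sqrt p}{4\beta}\ \le\ b-\frac{\sqrt p}2.$$

Applying Lemma 10(a) to the second step finishes the proof. ∎

### A.7. Proof of Lemma 8

We maintain deterministic numbers $a,b,u$ such that

$$a^2\preceq E\preceq b^2,\qquad a\le b\le(1+u)a,\qquad 2\kappa b^2\le u^2,\qquad u\le1/20. \tag{14}$$

These conditions hold initially with $u=1/20$. They imply $P=\Sigma-E\succeq1/(2\kappa)$.

Take a step with node $ab$. By Lemma 10(a,b), the new iterate has $\alpha^2\preceq P\preceq\beta^2$, where $\alpha^2=4ab(1-u^2)$ and $\beta=a+b$. Moreover,

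$$\frac{\beta^2}{\alpha^2}\le\frac{1+u^2/4}{1-u^2}\le1+2u^2,\qquad E=\Sigma-P\succeq\frac1{2\kappa}.$$

Next take a step with node $d'=(1-\sqrt u)\alpha^2$. The same lemma gives

$$\frac{u\alpha^2}{1+2\kappa\alpha^2}\preceq E\preceq\Big(\frac{\beta^2-d'}{\beta}\Big)^2.$$

Since $2\kappa\alpha^2\le4u^2$, we obtain $a_+^2\preceq E\preceq b_+^2$ with

$$a_+=\frac{\alpha\sqrt u}{1+2u^2},\qquad b_+=\alpha(\sqrt u+2u^2).$$

For $u\le1/20$, we have $b_+/a_+=(1+2u^2)(1+2u^{3/2})\le1+3u^{3/2}$ and $b_+\le3b\sqrt u$. So (14) holds again with $u_+=3u^{3/2}\le u$.

Finally, $9u_+=(9u)^{3/2}$, and initially $9u<1/2$. After $i$ pairs, $\|E\|\le u^2\le4^{-(3/2)^i}$. ∎

### A.8. Proof of Theorem 9

Condition on the schedule, and write $K_t=\tan\theta_t$ with $\theta_0\in(0,\pi/2)$. By (7), a step with stepsize $\eta$ applies the map

$$\varphi(\theta)=\theta-\arctan\big(\tfrac\eta2\sin2\theta\big)$$

of $(-\pi/2,\pi/2)$ into itself. Its derivative is $1-h$, where

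$$h(\theta)=\frac{\eta\cos2\theta}{1+\frac14\eta^2\sin^22\theta}.$$

The function $h$ is even, and it is nonpositive for $|\theta|\ge\pi/4$. On $(0,\pi/4)$ we have $(\log h)'\le-2\tan2\theta\le-4\theta$. Thus $\varphi$ has at most three monotone pieces.

Let $0<\lambda\le1/2$. The positive part of $\{|\varphi'|\le\lambda\}$ is an interval whose length $x$ satisfies $2x^2\le\log\frac{1+\lambda}{1-\lambda}\le4\lambda$. So every measurable set $B$ satisfies

$$|\varphi^{-1}(B)|\le3\sqrt\lambda+3|B|/\lambda.$$

Taking $\lambda=|B|^{2/3}$ gives $|\varphi^{-1}(B)|\le6|B|^{1/3}$. If this $\lambda$ exceeds $1/2$, the same bound is trivial, since its right side exceeds $\pi$. The preimage of $B$ under $T$ steps therefore has length at most $6^{3/2}|B|^{3^{-T}}\le15|B|^{3^{-T}}$.

By (4), $4f=1-\cos^4\theta_T\ge\sin^2\theta_T$. Hence $f\le\varepsilon$ confines $\theta_T$ to an interval of length at most $2\pi\sqrt\varepsilon$.

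It remains to bound the density $\psi$ of $\theta_0$, which is proportional to $\cos^{r-1}\theta\,\sin^{m-r-1}\theta$. This is a trigonometric polynomial of degree less than $m$, and its modulus attains its maximum on $[0,\pi/2]$. Bernstein's inequality gives $|\psi'|\le m\max\psi$. Integrating over an interval of length $1/m$ next to the maximizer gives $\max\psi\le2m$. Multiplying the two bounds proves the theorem. ∎

## B. Useful lemmas

**Lemma 10.** *Suppose $E\succeq w>0$ and $P\succeq p>0$, and take one step with node $d$.*

*(a) $P_+\preceq(E^{1/2}+dE^{-1/2})^2$ and $E_+\preceq(P^{1/2}-dP^{-1/2})^2$.*

*(b) If $d\le p$, then $P_+\succeq\max\{4d(1-d/p),\,w+d\}$ and $E_+\succeq(p-d)^2/(p+d^2/w)$.*

*(c) If $d\ge p/2$, then $P_+\succeq p$.*

*(d) If $d\le2$ is at distance at least $g$ from the spectrum of $P$, then $E_+\succeq wg^2/5$.*

*Proof.* For (a), drop $d^2P^{-1}$ from (5) and $d^2E^{-1}$ from (6). Replacing these terms instead by $d^2/p$ and $d^2/w$ gives

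$$P_+\succeq(d+E)^2(d^2/p+E)^{-1},\qquad E_+\succeq(d-P)^2(d^2/w+P)^{-1}.$$

Each right side is a function of a single matrix, so only scalar bounds remain.

Let $x\ge0$. The quotient $(d+x)^2/(d^2/p+x)$ is at least $4(d-d^2/p)$, by the inequality $(y+z)^2\ge4yz$. It is at least $d+x$ if $d\le p$, and at least $p$ if $2d\ge p$.

The quotient $(x-d)^2/(d^2/w+x)$ increases for $x\ge d$. In case (d), it is at least $g^2/(4/w+1)$ on the spectrum of $P$, and $w\le1$. ∎

**Lemma 11.** *After $n\ge1$ steps with nodes in $[1,2]$,*

$$\|K_n\|\le\Big(1-\frac1{3\kappa}\Big)^n\|K_0\|,\qquad \|K_n\Sigma K_n^\top\|\le\frac{3\|K_0\|^2}{n}.$$

*Proof.* Here $I\preceq H^{-1}\preceq3\Sigma^{-1}$, so $0\preceq I-H\preceq I-\Sigma/3$. This gives the first bound, and also

$$K_+K_+^\top\preceq KK^\top-\tfrac13K\Sigma K^\top. \tag{15}$$

Next, $S\Sigma+\Sigma S\succeq(S+\Sigma)^2-(S+\Sigma)\succeq-1/4$. Therefore

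$$\Sigma-(I-H)\Sigma(I-H)=H(2d+S\Sigma+\Sigma S-\Sigma)H\succeq0.$$

So $K\Sigma K^\top$ is nonincreasing in the Loewner order. Summing (15) gives the second bound. ∎

**Lemma 12.** *Let $c,\zeta>0$, and take a step with node $d\ge c$. Suppose $\|K\Sigma K^\top\|+d-c\le\lambda\le c/2$. Put $\pi(\sigma)=(1-\sigma/c)^2+\zeta\sigma^2/c^4$. Then, for every function $v\ge0$ on $[0,1]$,*

$$\|K_+v(\Sigma)K_+^\top\|\le(1+4\lambda^2/\zeta)\,\|K(v\pi)(\Sigma)K^\top\|.$$

*Proof.* The matrix $Z=F+d-c$ has norm at most $\lambda$. So $B=Z(c+Z)^{-1}$ has norm at most $2\lambda/c$. By (7), $K_+=K(I-\Sigma/c)+BK\Sigma/c$.

Put $L=K(v\pi)^{1/2}(\Sigma)$, $\alpha=(1-\sigma/c)/\sqrt{\pi(\sigma)}$ and $\beta=\sqrt\zeta\,\sigma/(c^2\sqrt{\pi(\sigma)})$. Then

$$K_+v^{1/2}(\Sigma)=\begin{bmatrix}L&c\,\zeta^{-1/2}BL\end{bmatrix}\begin{bmatrix}\alpha(\Sigma)\\ \beta(\Sigma)\end{bmatrix}.$$

The second factor is an isometry, since $\alpha^2+\beta^2=1$. The first has squared norm at most $(1+4\lambda^2/\zeta)\|L\|^2$. ∎

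We now define the cycles. Let $\chi(x)=4x(1-x)$, and let $\chi^i$ be its $i$-th iterate. A number $c\in(0,1]$ has the preimages $c^\pm=(1\pm\sqrt{1-c})/2$ under $\chi$. Define lists by concatenation:

$$W_0(c)=(c),\qquad W_{i+1}(c)=W_i(c^+)\,W_i(c^-),\qquad \mathcal C_j=W_0(1)\,W_1(1)\cdots W_{j-1}(1).$$

The cycle $\mathcal C_j$ has $2^j-1$ entries. Sums and products over a list count multiplicities.

**Lemma 13.** *Let $j\ge1$ and $n=2^j$. For $c\in\mathcal C_j$, put*

$$\zeta_c=\frac{c(1-c)}{n^2}+\frac1{n^4},\qquad \pi_{c,\gamma}(\sigma)=\Big(1-\frac\sigma c\Big)^2+\frac{\gamma\zeta_c\sigma^2}{c^4}.$$

*The following statements hold for $\sigma\in[0,1]$.*

*(a) $\sum_{c\in\mathcal C_j}1/c\le n^2/3$ and $\sum_{c\in\mathcal C_j}1/\zeta_c\le2n^4$.*

*(b) For $0\le\gamma\le1/2$, the product of $\pi_{c,\gamma}(\sigma)$ over any initial segment of $\mathcal C_j$ is at most $30$.*

*(c) For $\gamma=2^{-12}$, the product over all of $\mathcal C_j$ is at most $\exp(-\frac12\min\{1,4^{j-1}\sigma\})$.*

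*Proof.* (a) We have $(1-x/c^+)(1-x/c^-)=1-\chi(x)/c$. By induction,

$$\prod_{c'\in W_i(c)}(1-\sigma/c')=1-\chi^i(\sigma)/c.$$

Let $q_j(\sigma)=\prod_{c\in\mathcal C_j}(1-\sigma/c)=\prod_{i<j}(1-\chi^i(\sigma))$, which is a normalized Fejér kernel. Then $\chi^j(\sigma)=4^j\sigma q_j$, so $q_{j+1}=q_j(1-4^j\sigma q_j)\le q_j/(1+4^j\sigma q_j)$. It follows that

$$0\le q_j(\sigma)\le\frac1{1+(n^2-1)\sigma/3}\le\frac1{1+4^{j-1}\sigma},\qquad \sum_c\frac1c=-q_j'(0)=\frac{n^2-1}3. \tag{16}$$

Apart from the first entry $1$, the entries of $\mathcal C_j$ are symmetric under $c\mapsto1-c$. Hence $\sum_{c\ne1}1/(c(1-c))\le2n^2/3$, and $\sum_c1/\zeta_c\le n^4+2n^4/3$.

(b) It suffices to take $\gamma=1/2$. From $\sigma^2\le2(c-\sigma)^2+2c^2$ we get

$$\pi_{c,1/2}(\sigma)\le\Big(1+\frac{\zeta_c}{c^2}\Big)\frac{(c-\sigma)^2+\zeta_c}{c^2}.$$

By (a), $\sum_c\zeta_c/c^2\le\frac13+\frac19$. So the first factors contribute at most $\mathrm e^{4/9}$.

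For $c=\sin^2\phi$ and $z=\sinh^2y$, define

$$\Gamma_y(c,\sigma)=|\sin^2(\phi+\mathrm iy)-\sigma|^2=(c-\sigma)^2+2z(c+\sigma-2c\sigma)+z^2.$$

The number $c+\sigma-2c\sigma$ lies between $c$ and $1-c$. This has two consequences.

- If $\sinh y=1/n$, then $\Gamma_y(c,\sigma)\ge(c-\sigma)^2+\zeta_c$.
- If $c\ge1/2$, then $\Gamma_y(c,\sigma)/c^2\le(1+z/c)^2\le\mathrm e^{4z}$ for every $y$.

The identity $4(x-\sigma)(1-x-\sigma)=\chi(x)-\chi(\sigma)$ at $x=\sin^2(\phi+\mathrm iy)$, with $\sin^2\phi=c^-$, gives $16\,\Gamma_y(c^+,\sigma)\Gamma_y(c^-,\sigma)=\Gamma_{2y}(c,\chi(\sigma))$.

Now fix $\sinh y=1/n$. By induction on $i$, for $c\ge1/2$ and $i<j$,

$$\prod_{c'\in W_i(c)}\frac{\Gamma_y(c',\sigma)}{c'^2}=\frac{\Gamma_{2^iy}(c,\chi^i(\sigma))}{c^2}\le\exp\big(4\sinh^2(2^i/n)\big)\le\exp(4.4\cdot4^i/n^2),$$

where the equality holds for all $c\in(0,1]$.

By the recursive definition, a proper initial segment of $W_i(c)$ is a concatenation of lists $W_l(c')$ with $c'\ge1/2$ and distinct levels $l<i$. An initial segment of $\mathcal C_j$ therefore splits into such lists with each level used at most twice. The whole product is at most $\exp(4/9+8.8/3)<30$.

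(c) Let $\Pi_\gamma$ be the product over $\mathcal C_j$. It is a polynomial in $\gamma$ with nonnegative coefficients, and $\Pi_0=q_j^2$. Hence $\Pi_\gamma\le q_j^2+2\gamma h$, where $h=\Pi_{1/2}-q_j^2$.

As a polynomial in $\sigma$, $h$ has degree less than $2n$, vanishes at $0$, and maps $[0,1]$ into $[0,30]$. Markov's inequality states that a polynomial $Q$ of degree $k$ satisfies $\max_{[0,1]}|Q'|\le2k^2\max_{[0,1]}|Q|$. Applied to $h-15$, it gives $|h'|\le120n^2$.

Put $x=\min\{1,4^{j-1}\sigma\}$. Then $h\le480x$, while (16) gives $q_j^2\le(1+x)^{-2}\le1-\frac34x$. Since $960\cdot2^{-12}<1/4$, we conclude that $\Pi_\gamma\le1-x/2\le\mathrm e^{-x/2}$. ∎

**Lemma 14.** *Let $Z$ be an $n\times k$ standard Gaussian matrix and let $x>0$. Then*

$$\mathbb P\big(\|Z\|\ge\sqrt n+\sqrt k+x\big)\le\mathrm e^{-x^2/2}.$$

*If $n\ge k$, then also*

$$\mathbb P\Big(\sigma_{\min}(Z)\le\frac{x(n-k+1)}{\mathrm e\sqrt n}\Big)\le x^{n-k+1}.$$

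*Proof.* The first bound is [19, Theorem II.13]. For $k\ge2$, the second follows from [6, Proposition A.3]. For $k=1$, bounding the Gaussian density by its maximum gives $\mathbb P(\|Z\|\le y)\le(\mathrm ey^2/n)^{n/2}$, which implies the claim. ∎
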